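# Muon with Mixture-of-Experts Layers: Expert Size Sets a Whitening Budget in an Associative-Memory Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mean-field theory of Jiang et al. (2026), gradient-flow training of a Mixture-of-Experts (MoE) model forgets the ratio $\alpha=m/N$ of expert size to width. We ask whether this is a property of the architecture or of the optimizer. We study one top-$K$ layer with an odd increasing activation, trained on orthogonal associations of unequal frequency by exact, full-batch Muon without momentum. The number of experts diverges first, at a fixed active fraction $\kappa$, and our limits hold while no residual is exactly zero.

When all parameter groups are trained, we show for almost every learning-rate schedule that the ratio survives. Very wide experts remove the frequencies from their updates, whereas very narrow experts follow normalized gradient descent. When only the down projections are trained and the gates are constant, we obtain a closed recursion for every $\alpha$. It has a transition at $\alpha=\kappa$. Above it, one schedule converges geometrically for all frequencies. Below it, constant-step Muon eventually whitens only the roughly $m/\kappa$ most frequent tokens and learns much rarer ones at the speed of gradient descent. In both settings, orthogonalizing all experts jointly removes the dependence on $\alpha$.

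## 1 Introduction

Hyperparameters tuned on a small network serve a large one when the two follow nearly the same training dynamics. For MoE transformers, Jiang et al. (2026) give a parameterization with this aim and support it by dynamical mean-field theory. A distinctive prediction of their theory is that, with many experts at fixed sparsity, the dynamics do not depend on the feedforward (FFN) ratio $\alpha$. They derive this for gradient flow, test it with Adam, and leave Muon open.

Muon (Jordan et al., 2024) replaces a gradient matrix by its polar factor. In dense associative memories, this whitening makes rare associations as easy to learn as frequent ones (Wang et al., 2025; Li et al., 2026). In an MoE layer it is commonly applied to each expert separately, so the partition of neurons into experts becomes part of the optimizer.

One expert with $m$ neurons can whiten only $m$ directions. However, different experts whiten different directions, and the average of their updates has full rank. *Can infinitely many experts make up for their size, as they do under gradient flow?* In the model of Section 3 they cannot. We prove the following for trajectories on which no residual is exactly zero.

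**Two different feature-learning limits.** With both projections, the routers and the balancing biases trained, we find the limits $\alpha\to\infty$ and $\alpha\to0$ for almost every schedule. In the second, Muon becomes normalized gradient descent (Theorem 1).

**A closed recursion at every ratio.** With only the down projections trained and constant gates, we solve the limit at fixed $\alpha$ (Theorem 2). Frequency-independent convergence holds for $\alpha>\kappa$ and fails for $\alpha<\kappa$. On some tasks, every schedule needs $\Omega((\kappa/\alpha)^{1/5})$ steps (Theorem 3).

**A whitening budget.** In the same recursion with $\alpha<\kappa$, constant-step training selects a critical frequency that does not depend on the learning rate. We locate it in terms of the $m/\kappa$ most frequent tokens and compute the convergence rate of every rarer token (Theorem 4).

**A recipe that transfers.** Orthogonalizing the concatenated experts, with a learning rate set by the active hidden width, gives one limit for all FFN ratios in both settings.

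## 2 Related background

**Scaling limits of MoEs.** Vankadara et al. (2026) treat several joint scalings for entrywise optimizers. Chaintron et al. (2026a) prove a limit for dense ResNets that is independent of shape, and Chaintron et al. (2026b) propose an MoE version, both for gradient descent. Mustafi et al. (2026) formulate a probability flow for regularized Muon that covers MoEs with blocks of fixed size. We know of no earlier computation of how the Muon limit depends on expert size.

**Muon in associative memory.** We take the data model, with orthogonal embeddings and frequency classes, from Wang et al. (2025) and Li et al. (2026). They analyze a single dense matrix with cross-entropy loss. We use square loss and add a hidden layer and routing. Their frequency-independent learning corresponds to the endpoint $\alpha=\infty$ of our recursion.

**Blockwise orthogonalization.** Zhang et al. (2026) compare full and grouped Muon through one-step descent bounds. Joint orthogonalization of experts has been implemented before, as reported in *Muon can fail silently on small blocks* (2026). Our contribution is the limiting dynamics of both choices.

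**Related mechanisms.** Paquette et al. (2026) use random matrix theory to compute the mean orthogonalized minibatch gradient. There, and in Xie (2026), sampling noise can make Muon act like gradient descent. Our effect occurs with exact gradients, and it resembles the implicit ridge of random features (Jacot et al., 2020). Two-cycles are known for normalized gradient descent (Arora et al., 2022) and for dense Muon (Gonon et al., 2026). The first oscillates along the top direction and the second along all directions. Theorem 4 interpolates between them.

## 3 Scaling recipe for Muon on MoE layers

### 3.1 Model setup

The layer has width $N$ and $E$ experts of size $m$, of which $K=\lfloor\kappa E\rfloor$ are active, with $\kappa\in(0,1]$:

$$f(x)=\frac1K\sum_{k\in A(x)}\sigma(r_k(x))\,W_k^{\rm dn}\,\phi\big((W_k^{\rm up})^\top x\big).$$

The logits $r_k$ are linear and $\sigma$ is the sigmoid. The set $A(x)$ contains the $K$ largest scores $\sigma(r_k(x))+b_k$. The activation $\phi$ is odd and $C^2$, with $\phi'>0$ and $\phi',\phi''$ bounded. We normalize it to have unit second moment under the standard Gaussian. Examples are the identity and a multiple of $\tanh$.

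We use the initialization of Jiang et al. (2026):

$$W_k^{\rm up}=N^{-1/2}V_k,\qquad W_k^{\rm dn}=\alpha^{-1}N^{-1/2}U_k,$$

where $U_k,V_k\in\mathbb R^{N\times m}$ are independent standard Gaussian matrices. Router weights are independent centered Gaussians of variance $1/N$, and biases start at zero.

**Data.** Let $(x_i)$ and $(y_i)$ be orthogonal bases of $\mathbb R^N$ whose vectors have norm $\sqrt N$. The loss is

$$\frac1{2N}\sum_i p_i\|a_iy_i-f(x_i)\|^2 .$$

The tokens form $J$ classes with limiting proportions $\pi_j>0$. Tokens of class $j$ share a relative frequency $p_j>0$ and an amplitude $a_j\neq0$.

**Notation.** All our updates are rotation equivariant, so we take both bases along the coordinate axes. Write $r_{ki}=r_k(x_i)$, $\chi_{ki}=\mathbf 1_{k\in A(x_i)}$, $g_{ki}=\chi_{ki}\sigma(r_{ki})$ and $P=\operatorname{diag}(p_i)$. The residual matrix is

$$R=\operatorname{diag}(a_i)-\frac1{Km}\sum_kU_k\Phi_k^\top,\qquad \Phi_k=\operatorname{diag}(g_k)\,\phi(V_k).$$

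We drop the expert index when possible, and a subscript $i$ on a matrix denotes its $i$-th row. With the selection held fixed, the negative gradients of an expert, multiplied by $Km$, are

$$G^U=RP\Phi,\qquad G^V=\big(\operatorname{diag}(g)PR^\top U\big)\odot\phi'(V).$$

**Training.** Routers follow gradient descent. Biases follow the auxiliary-loss-free rule used by Jiang et al., with any fixed rate $\eta_b\geq0$:

$$r_i\leftarrow r_i+\zeta_t\,p_i\chi_i\sigma'(r_i)\,\frac{(R^\top U)_i\cdot\phi(V_i)}{m},\qquad b\leftarrow b-\eta_b\Big(\frac{\sum_ip_i\chi_i}{\sum_ip_i}-\kappa\Big).$$

### 3.2 Orthogonalizing per expert versus per layer

Let $\operatorname{polar}(G)$ be $G$ with every nonzero singular value replaced by one. Muon updates

$$U\leftarrow U+\eta_t\,s\operatorname{polar}(G^U),\qquad V\leftarrow V+\eta_t\,s\operatorname{polar}(G^V).$$

*Per-expert* Muon applies this to each $N\times m$ matrix. *Pooled* Muon applies it to the $N\times mE$ concatenations.

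**Scaling Rule.** We use the following multipliers.

| Variant | $s$ | Learning-rate factor, $W^{\rm up}$ | Learning-rate factor, $W^{\rm dn}$ |
|---|---|---|---|
| Per-expert | $\sqrt{\max(m,\kappa N)}$ | $\sqrt{\max(\alpha,\kappa)}$ | $\alpha^{-1}\sqrt{\max(\alpha,\kappa)}$ |
| Pooled | $\sqrt{Km}$ | $\sqrt{K\alpha}$ | $\sqrt{K/\alpha}$ |

For $\alpha\geq\kappa$, the first row is the spectral condition of Yang et al. (2023).

## 4 Mean field theory

We say that training *converges to* $(e_{j,t})$ up to time $T$ if, for all $t\le T$ and $\varepsilon>0$,

$$\lim_{N,m\to\infty}\ \limsup_{E\to\infty}\ \mathbb P\big(\|R_t-\operatorname{diag}(e_t)\|_{\rm op}>\varepsilon\big)=0 .$$

Here each token receives the value of its class. A trajectory is *regular* up to $T$ if $e_{j,t}\ne0$ for all $j$ and all $t<T$. We impose regularity because the polar factor is discontinuous where the rank drops.

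### 4.1 Training all parameter groups

For each class $j$, start from independent standard Gaussian scalars $(r,u,v)$. We use three averages, following the notation of Jiang et al.:

- $\{\cdot\}$ averages over neurons, that is, over the initial $(u,v)$;
- $[\cdot]$ averages over experts, that is, over the initial $r$;
- $\langle\cdot\rangle$ averages over classes with weights $\pi_j$.

Let $\chi$ indicate that the current $r$ lies in the top fraction $\kappa$ of its law, and put $g=\chi\sigma(r)$. Define

$$e_j=a_j-\kappa^{-1}\big[g\{u\phi(v)\}\big],\qquad G^u=p_je_j\,g\,\phi(v),\qquad G^v=p_je_j\,g\,u\,\phi'(v).$$

With $0/0=0$, one training step is

$$r\leftarrow r+\zeta_tp_je_j\chi\sigma'(r)\{u\phi(v)\},\qquad u\leftarrow u+\eta_t\frac{G^u}{Z(G^u)},\qquad v\leftarrow v+\eta_t\frac{G^v}{Z(G^v)}.\tag{1}$$

**Theorem 1.** *Fix $T$ and consider the following three cases.*

| Case | Optimizer | FFN ratio | $Z(G)^2$ |
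|---|---|---|---|
| (a) | per-expert | $m/N\to\infty$ | $\{G^2\}$ |
| (b) | pooled | arbitrary | $\kappa^{-1}[\{G^2\}]$ |
| (c) | per-expert | $m/N\to0$ | $\kappa^{-1}\langle[\{G^2\}]\rangle$ |

*In each case, for Lebesgue-almost every positive schedule $(\eta_t,\zeta_t)_{t<T}$, recursion (1) is well defined until a residual vanishes. If it is regular up to $T$, then training converges to it up to $T$.*

The three cases normalize the gradient at the three levels of the mean-field hierarchy. In (a) and (b), the frequency $p_j$ cancels from the expert updates. In (c), $Z$ is a single scalar for each projection, so the update is normalized gradient descent.

A change of learning rate does not reconcile (a) with (c). The first step of (a) moves every output by the same amount in the direction of its target. This amount is positive because $\phi$ is odd and increasing. In (c), at any fixed learning rate, the progress on class $j$ vanishes as $p_j\to0$ with the other frequencies fixed.

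### 4.2 A closed recursion at fixed FFN ratio

For the rest of the main text, only the down projections are trained and $g=\chi$. Up to a constant factor, this is the gate given by vanishing router logits. We take $s=\sqrt m$ for per-expert Muon, absorbing a constant into $\eta_t$. Let $m/N\to\alpha\in(0,\infty)$, and define the class *weights*

$$\nu_j=\frac{\kappa\pi_j}{\alpha},\qquad \nu=\sum_j\nu_j=\frac\kappa\alpha .$$

One unit of weight corresponds to $m/\kappa$ tokens.

For $c\in\mathbb R^J$ and $\omega>0$, let $\lambda_c(\omega)$ be the unique positive solution of

$$\frac{\omega^2}{\lambda}+\sum_{j=1}^J\nu_j\frac{c_j^2}{c_j^2+\lambda}=1.\tag{2}$$

With the convention $c_0=0$, put

$$h_j(c)=\frac2\pi\int_0^\infty\frac{d\omega}{c_j^2+\lambda_c(\omega)}\in(0,\infty],\qquad 0\le j\le J .$$

**Theorem 2.** *In this setting, per-expert Muon converges to*

$$e_{j,t+1}=e_{j,t}-\eta_t\,c_{j,t}\,h_j(c_t),\qquad c_{j,t}=p_je_{j,t},\qquad e_{j,0}=a_j,\tag{3}$$

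*and pooled Muon converges to $e_{j,t+1}=e_{j,t}-\eta_t\operatorname{sign}(e_{j,t})$. Both statements hold for every positive schedule, for as long as the limiting trajectory is regular. For each schedule, almost every $a\in\mathbb R^J$ gives trajectories that are regular for all time.*

In (3), a residual that equals zero stays zero by convention. Gradient descent in this model gives $e_j\leftarrow(1-\eta_tp_j)e_j$. Thus $\eta_th_j$ is the step size that Muon assigns to class $j$, and $\eta_th_0$ is the step size for a negligible gradient. When the classes with $c_j\neq0$ have total weight above one, Lemma 5 shows that $h_0<\infty$ and

$$\sum_j\nu_j\Big(1-\frac{h_j}{h_0}\Big)\le1.\tag{4}$$

We call (4) the *whitening budget*. The relative departures from one common gradient step, summed over all tokens, are at most $m/\kappa$, even with infinitely many experts.

## 5 Results and findings at fixed FFN ratio

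Both theorems in this section concern recursion (3).

### 5.1 General learning-rate schedules

**Finding 1.** Frequency-independent learning ends at $\alpha=\kappa$.

**Theorem 3.**

1. *Suppose $\nu<1$. Put $q=(1+\sqrt{1-\nu})^{-1}$ and $A=\max_j|a_j|$. The schedule $\eta_t=Aq^{t+1}$ gives $|e_{j,t}|\le Aq^t$ for all frequencies.*
2. *Suppose $\nu-\nu_J>1$. For every fixed schedule, every $T$ and almost every $a$, we have $e_{J,T}\to a_J$ as $p_J\to0$.*
3. *Suppose $p_j=j/J$, $\pi_j=1/J$, $J\ge4T^2$ and $\nu\ge128T^5$, with $T\geq1$. For every nonnegative schedule, even one tuned to the data, at least a fraction $1/(16T^2)$ of the classes have $|e_{j,T}|\ge|a_j|/4$.*

For any $\nu>1$, part 2 applies once the rare class is small enough. The threshold in part 1 is therefore sharp. Pooled Muon satisfies part 1 with $q=1/2$ for all $\alpha$ and $\kappa$. This is the halving schedule used for dense Muon by Rhee et al. (2026).

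### 5.2 Constant learning rate and long horizons

**Finding 2.** Below the transition, training spends the budget on the most frequent tokens.

**Theorem 4.** *There is a critical frequency $p_\star\ge0$, depending only on $(p_j,\nu_j)_j$, such that every trajectory with constant $\eta>0$ that is regular for all time has the following properties.*

1. *It converges to a two-cycle. A class has nonzero residual on the cycle if and only if $p_j>p_\star$, and that residual is at most $\eta$ in absolute value.*
2. *If $\nu\le1$, then $p_\star=0$. If $\nu>1$, then $p_\star>0$ and*

$$\sum_j\nu_j\Big(1-\frac{p_\star}{p_j}\Big)_+\ \le\ 1\ <\sum_{j:\,p_j>p_\star}\nu_j.\tag{5}$$

3. *There is a constant $\Gamma\ge4$, depending on the trajectory, such that every class with $p_j\le p_\star$ satisfies*

$$\lim_{t\to\infty}\frac{e_{j,t+2}}{e_{j,t}}=1-\Gamma\,\frac{p_j}{p_\star}\Big(1-\frac{p_j}{p_\star}\Big).$$

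*If some frequency lies in $[p_\star/3,\,2p_\star/3]$, then $\Gamma\le9$.*

By (5), more than $m/\kappa$ tokens have frequency above $p_\star$, and at most $2m/\kappa$ have frequency above $2p_\star$. For $p_j\ll p_\star$, part 3 gives, to first order, the rate of gradient descent with step size $\Gamma/(2p_\star)$. Under the last hypothesis, this step size lies between $2/p_\star$ and $4.5/p_\star$ for every $\eta$. A larger learning rate then improves the asymptotic rate of rare tokens by at most a constant factor.

## 6 Conclusions and future directions

In this model, independence of the FFN ratio is a property of the optimizer. Per-expert Muon retains the budget $m/\kappa$, while pooled Muon has one limit for all ratios. Splitting every expert in two, at fixed total and active size, halves the budget. Jiang et al. find that smaller experts help under Adam, and our results identify a cost that arises under Muon. The analysis has three main limitations.

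1. We treat one layer, orthogonal tokens, odd activations and exact full-batch Muon without momentum, with $E\to\infty$ first. We report no experiments.
2. With all groups trained, we identify the per-expert limit only at the two extreme ratios. The sharp transition is proved for trained down projections. We do not know the optimal exponent in part 3 of Theorem 3.
3. Each direction in our data reaches a fraction $\kappa$ of the experts, which puts the threshold at $\alpha=\kappa$. When every expert sees every direction, it is $\alpha=1$. Real representations plausibly contain both kinds of direction, so the size of the effect in language models remains an empirical question.

## Appendix A. Limits with all parameter groups trained

### A.1 Three elementary lemmas

**Lemma 1.** *Let $G,X$ be $n\times n'$ matrices with $n\le n'$, and let $O=\operatorname{polar}(G)$. There is a matrix $Q$ with orthonormal rows such that $\|Q-X\|_F\le\|XX^\top-I\|_F$ and, for all $d_i\ge0$,*

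$$\sum_id_i\|O_i-Q_i\|^2\le4\sum_i\|G_i-d_iQ_i\|.$$

*Proof.* Obtain $Q$ by setting all $n$ singular values of $X$ to one. The first claim follows from $|x-1|\le|x^2-1|$ for $x\ge0$.

The matrix $O$ maximizes the Frobenius product with $G$ among contractions, so $\sum_i(O_i-Q_i)\cdot G_i\ge0$. Since $\|O_i\|\le1=\|Q_i\|$,

$$\sum_id_i\|O_i-Q_i\|^2\le2\sum_i(Q_i-O_i)\cdot d_iQ_i\le2\sum_i(O_i-Q_i)\cdot(G_i-d_iQ_i).$$

Finally, $\|O_i-Q_i\|\le2$. ∎

**Lemma 2.** *On a probability space, let $\chi$ and $\bar\chi$ indicate that scores $q$ and $\bar q$ exceed thresholds $q_\star$ and $\bar q_\star$, with ties broken arbitrarily. Then*

$$\mathbb P(\chi\ne\bar\chi)\le|\mathbb E\chi-\mathbb E\bar\chi|+2\,\mathbb P\big(|\bar q-\bar q_\star|\le|q-\bar q|\big).$$

*Proof.* The last event contains $\{\chi>\bar\chi\}$ if $q_\star\ge\bar q_\star$, and it contains $\{\chi<\bar\chi\}$ otherwise. The probabilities of these two events differ by $|\mathbb E\chi-\mathbb E\bar\chi|$. ∎

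**Lemma 3.** *If a map $\mathbb R^d\to\mathbb R^d$ has an invertible derivative almost everywhere, then preimages of null sets are null.*

*Proof.* At each such point $x$, there is an integer $n$ such that the map shrinks distances from $x$ by at most a factor $n$ within radius $1/n$. These points therefore split into countably many sets on which the map has a Lipschitz inverse. Lipschitz maps preserve null sets. ∎

### A.2 Infinitely many experts

Fix $N$ and $m$. The *infinite-expert layer* is one random expert $(r,b,U,V)$ with

$$R=\operatorname{diag}(a_i)-(\kappa m)^{-1}\mathbb E\,U\Phi^\top .$$

The variable $\chi_i$ indicates that $\sigma(r_i)+b$ lies in the top fraction $\kappa$ of its law. The pooled update of a projection with gradient $G$ is $\eta_t\big((\kappa m)^{-1}\mathbb E\,GG^\top\big)^{-1/2}G$. All other updates are unchanged.

Flipping the sign of row $i$ in both $U$ and $V$ preserves the initial law. Since $\phi$ is odd, this flip commutes with the update whenever $R$ and $\mathbb E\,GG^\top$ are diagonal. Invariance under all such flips in turn makes these matrices diagonal. By induction, they are diagonal at all times.

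The law is also invariant under permutations of the neurons and of the tokens within a class. The diagonal of $R$ is therefore constant on classes, and we denote its values by $e^N_j$.

**Lemma 4.** *For almost every schedule, if $e^N$ is regular up to $T$, then the residual matrix with $E$ experts converges in probability to $R_t$ for each $t\le T$. In the setting of Section 4.2, this holds for every schedule.*

*Proof.* We first show by induction that $\theta=(r,U,V)$ has a density. The bias takes finitely many values. For each value, a step has the form $\theta\mapsto\theta+\Xi\,W(\theta)$, where $\Xi$ is diagonal with entries $\zeta_t$ and $\eta_t$.

Consider the set where some score equals its threshold, or where the active rows of $\phi(V)$ or of $U\odot\phi'(V)$ fail to have maximal rank. This set is null because $\phi'>0$. Outside it, $W$ is $C^1$. There $\det(I+\Xi\,DW(\theta))$ is a polynomial in $(\eta_t,\zeta_t)$ with constant term one. Fubini's theorem and Lemma 3 show that a density persists for almost every $(\eta_t,\zeta_t)$.

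Consequently the scores have no atoms, and each gradient almost surely has rank $\min(m,\sum_i\chi_i)$. In Section 4.2 both facts hold for every schedule, since $r$ and $V$ stay Gaussian.

Now run the infinite-expert update from the initial weights of each of the $E$ experts. This gives independent copies. We claim that the first expert converges to its copy, in $L^2$ for $(U,V)$ and in probability for $(r,b)$. By exchangeability, the same estimates then hold for every expert.

Assume the claim at time $t$. Apply Lemma 2 to the empirical measure over experts. With the law of large numbers, it shows that the selections of the first expert agree with those of its copy with probability tending to one. Hence the residual matrix converges in $L^1$. The gradients and the new values of $(r,b)$ then converge in probability.

At finite $E$, each gradient has rank at most $\min(m,\sum_i\chi_i)$, which is the rank of its limit. The polar factor is continuous on matrices of constant rank, and it is bounded. So the per-expert update converges in $L^2$.

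The pooled update of expert $k$ is $\eta_t\big(\frac1{Km}\sum_{k'}G_{k'}G_{k'}^\top\big)^{-1/2}G_k$. The matrix in parentheses converges in probability to a positive definite matrix, so this update converges in probability. Its second moment is at most $\eta_t^2\kappa mN$, which equals the second moment of its limit. It therefore converges in $L^2$. ∎

Only countably many sizes $(N,m)$ occur, so one null set of schedules covers all of them.

### A.3 Proof of Theorem 1

**The scalar recursion is well defined.** We need $r$ to have no atoms, and $\{u^2\},\{v^2\}>0$ almost surely. Suppose both hold at time $t$, and write the new logit as $r+\zeta_tw$.

For an independent copy $(r',w')$, the events $r+\zeta w=r'+\zeta w'$ are disjoint for distinct $\zeta$, up to the null event $r=r'$. So the new logit has an atom for at most countably many $\zeta_t$. Similarly, for each initial $r$, at most one value of $\eta_t$ makes the new $\{u^2\}$ vanish, and likewise for $\{v^2\}$. Thus both properties persist for almost every schedule. On a regular trajectory, they give $\{G^2\}>0$ exactly when $\chi=1$.

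**Coupling.** By Lemma 4, it suffices to prove $e^N_{j,t}\to e_{j,t}$. This also gives, step by step, the regularity of $e^N$ for large sizes.

For token $i$ and neuron $l$, run (1) from the initial values $(r_i,U_{il},V_{il})$, and mark the results with bars. The barred rows are independent. Given the initial $r_i$, the entries of each row are independent, identically distributed and symmetric. Their laws do not depend on $N$ or $m$, and they have finite second moments.

We prove by induction that $b\to0$ and $r_i-\bar r_i\to0$ in probability, and that $U_{il}-\bar U_{il}\to0$ and $V_{il}-\bar V_{il}\to0$ in $L^2$. By symmetry, these statements depend only on the class of $i$.

Assume them at time $t$. Lemma 2 gives $\mathbb P(\chi_i\ne\bar\chi_i)\to0$. The gates and $\phi'$ are bounded, and $\phi$ and $\phi'$ are Lipschitz. It follows that $e_j^N\to e_j$ and, for either projection,

$$\mathbb E\|G-\bar G\|_F^2=o(Nm).\tag{6}$$

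By the law of large numbers over tokens, the load tends to $\kappa$. By the conditional law of large numbers over neurons, $m^{-1}U_i\cdot\phi(V_i)$ tends to $\{u\phi(v)\}$. This proves the claims for $b$ and $r$ at time $t+1$.

It remains to show that the update direction has mean squared distance $o(Nm)$ from the array $\bar G/Z$. Write $O=\operatorname{polar}(G)$.

**Case (a).** Put $d_i=\|\bar G_i\|/\sqrt m$ and $X_i=\bar G_i/\|\bar G_i\|$. If $\bar G_i=0$, let $X_i$ be an independent uniform unit vector. The $X_i$ are independent with covariance $I/m$, so

$$\mathbb E\|XX^\top-I\|_F^2\le N^2/m=o(N).$$

Apply Lemma 1 to $G/\sqrt m$ and $X$. By Cauchy–Schwarz and $\|X_i-Q_i\|\le2$, there is an absolute constant $C$ such that

$$\sum_id_i\|O_i-X_i\|^2\le C\Big(\sqrt{N/m}\,\|G-\bar G\|_F+\|d\|\,\|X-Q\|_F\Big).$$

By (6), the right side has expectation $o(N)$. Hence $\mathbb E\,d_i\|O_i-X_i\|^2\to0$ in every class.

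On $\{\bar\chi_i=1\}$ we have $Z>0$, and the conditional law of large numbers gives $d_i^2/Z^2\to1$ in $L^1$. Since $\|O_i-X_i\|\le2$, both $O_i-X_i$ and $X_i-\bar G_i/(Z\sqrt m)$ tend to zero in $L^2$ on this event.

On $\{\bar\chi_i=0\}$ we have $\chi_i=0$ outside an event of vanishing probability. Then $G_i=0$, because $R$ is diagonal, and so $O_i=0$. Combining the two events gives $\mathbb E\|\sqrt m\,O-\bar G/Z\|_F^2=o(Nm)$.

**Case (b).** The matrix $(\kappa m)^{-1}\mathbb E\,GG^\top$ is diagonal. By (6), its entries converge to the positive numbers $\kappa^{-1}[\{G^2\}]$. A second use of (6) gives the claim.

**Case (c).** Here $Z$ is a positive constant. The barred entries therefore grow at most linearly in the initial $(u,v)$ and have finite fourth moments. Put $X=\bar G^\top/(Z\sqrt{\kappa N})$.

Each entry of $XX^\top$ is an average of $N$ independent terms with bounded variance. Its mean is zero off the diagonal and $1+o(1)$ on it. Hence

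$$\mathbb E\|XX^\top-I\|_F^2=O(m^2/N)+o(m)=o(m).$$

Apply Lemma 1 to $G^\top/(Z\sqrt{\kappa N})$ and $X$, with $d_i=1$. Together with (6), it gives $\mathbb E\|O^\top-X\|_F^2=o(m)$. Multiplying by $s^2=\kappa N$ completes the induction. ∎

## Appendix B. The closed recursion

### B.1 The averaged nuclear norm

In the infinite-expert layer of Section 4.2, $\Phi=\operatorname{diag}(\chi)\phi(V)$ and the $\chi_i$ are independent Bernoulli$(\kappa)$ variables. For $c\in\mathbb R^J$, let $C$ be the $N\times N$ diagonal matrix with value $c_j$ on class $j$. Define the convex function

$$\mathcal N_m(c)=m^{-3/2}\,\mathbb E\|C\Phi\|_* .$$

We use the following theorem of Silverstein and Bai (1995). Let $Y$ be $N\times m$ with i.i.d. centered entries of variance one, and let $N/m\to1/\alpha$. Let $D$ be an independent nonnegative diagonal matrix with limiting spectral law $\tau$. Then the spectral law of $m^{-1}Y^\top DY$ converges to a deterministic law $\mu$. The transform $\mathsf g=\int(x+\omega^2)^{-1}d\mu(x)$ satisfies

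$$\frac1{\mathsf g}=\omega^2+\frac1\alpha\int\frac{x\,d\tau(x)}{1+x\mathsf g}.$$

For $Y=\phi(V)$ and $D=C^2\operatorname{diag}(\chi)$, this equation is (2) with $\lambda=1/\mathsf g$. The expected first moments of the spectral laws are bounded. Hence $\mathcal N_m(c)\to\mathcal N(c):=\int\sqrt x\,d\mu(x)$. The limit is a norm, since $\mu\neq\delta_0$ when $c\neq0$.

Next we use the standard Shannon-transform formula (Tulino and Verdú, 2004):

$$\int\log\Big(1+\frac x{\omega^2}\Big)d\mu(x)=\min_{\lambda>0}\Lambda,\qquad \Lambda=\log\frac\lambda{\omega^2}+\frac{\omega^2}\lambda-1+\sum_j\nu_j\log\Big(1+\frac{c_j^2}\lambda\Big).$$

To check it, note that $\lambda\,\partial_\lambda\Lambda$ is increasing and vanishes at $\lambda_c(\omega)$. Both sides then have derivative $1/\lambda_c-1/\omega^2$ in $\omega^2$, and both vanish as $\omega\to\infty$.

Since $\int_0^\infty\log(1+x/\omega^2)\,d\omega=\pi\sqrt x$, we obtain

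$$\mathcal N(c)=\frac1\pi\int_0^\infty\min_{\lambda>0}\Lambda\;d\omega,\qquad \partial_j\mathcal N(c)=\nu_jc_jh_j(c)\quad\text{if }c_j\ne0.\tag{7}$$

The bound $\lambda_c(\omega)\ge\omega^2$ justifies differentiation under the integral. Equation (2) also shows that $\lambda_c(\omega)$ is strictly increasing in $\omega$ and in each $|c_j|$, and that each $h_j$ is homogeneous of degree $-1$.

### B.2 Proof of Theorem 2

One per-expert step subtracts $\frac{\eta_t}{\kappa\sqrt m}\mathbb E\operatorname{polar}(C\Phi)\Phi^\top$ from $R$, where $c_j=p_je^N_{j,t}$. The polar factor is a subgradient of the nuclear norm. If class $j$ has $N_j$ tokens, the vector with entries

$$\frac{\kappa N_j}m\cdot\frac{e^N_{j,t}-e^N_{j,t+1}}{\eta_t}$$

is therefore a subgradient of $\mathcal N_m$ at $c$.

When finite convex functions converge pointwise, their subgradients at converging points tend to the gradient of the limit, wherever that gradient exists (Rockafellar, 1970, Theorem 24.5). By (7), $\mathcal N$ is differentiable at points with no zero coordinate. Induction on $t$ gives (3), and Lemma 4 transfers it to finite $E$.

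For pooled Muon, $(\kappa m)^{-1}\mathbb E\,\Phi\Phi^\top=I$. The update of $U$ is thus $\eta_t\operatorname{sign}(C)\Phi$, which subtracts $\eta_t\operatorname{sign}(C)$ from $R$. Regularity can fail only when some $a_j$ lies in a countable set.

For the regularity of (3), write a step as $e\mapsto e-\eta_t\psi(e)$. Up to fixed diagonal factors, $\psi$ is the gradient of a convex function. By Alexandrov's theorem it is differentiable almost everywhere. It is also homogeneous of degree zero. On a ray $\{\rho e:\rho>0\}$, the Jacobian determinant is therefore $\det(I-\eta_t\rho^{-1}D\psi(e))$, which has finitely many zeros. By Lemma 3, all iterated preimages of the coordinate hyperplanes are null. ∎

### B.3 Properties of the limit

**Lemma 5.** *Let $c\ne0$ and $\nu(c)=\sum_{j:\,c_j\ne0}\nu_j$.*

1. *If $|c'_j|\ne|c_j|$ for some $j$, then, with the convention $\infty\cdot0=0$,*

$$\mathcal N(c')-\mathcal N(c)<\frac12\sum_j\nu_jh_j(c)\,(c_j'^2-c_j^2).$$

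2. *Two nonzero vectors at which $\mathcal N$ has a common subgradient are positively proportional.*
3. *We have $h_0(c)<\infty$ if and only if $\nu(c)>1$, and in that case (4) holds. Each $h_j$ is continuous from $\mathbb R^J\setminus\{0\}$ to $(0,\infty]$.*

*Proof.* For part 1, bound the minimum in (7) at $c'$ by its value at $\lambda=\lambda_c(\omega)$. Then use the strict concavity of the logarithm.

For part 2, the vectors with a given subgradient form a convex cone. This cone contains no line, because $\mathcal N$ is a norm. If the claim fails, the cone contains a segment of pairwise nonproportional vectors. Two of them, $c$ and $c'$, have the same sign pattern.

Rescale so that $|c'|\le|c|$ coordinatewise, with equality at some $j$ in the support. The inequality is strict at another coordinate, so $\lambda_{c'}<\lambda_c$ and $h_j(c')>h_j(c)$. By (7), the $j$-th partial derivatives differ, which is a contradiction.

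For part 3, suppose first that $\nu(c)\le1$. Then (2) gives

$$\frac{\omega^2}\lambda\ge\sum_{j:\,c_j\ne0}\nu_j\frac{\lambda}{c_j^2+\lambda}.$$

Hence $\lambda_c(\omega)=O(\omega)$ near zero, and $h_0=\infty$.

If $\nu(c)>1$, then (2) has a positive solution $\lambda_0$ at $\omega=0$, which is continuous in $c$. We have $\lambda_c(\omega)\ge\max(\lambda_0,\omega^2)$. Thus $h_0<\infty$ and $h_j\ge h_0\lambda_0/(c_j^2+\lambda_0)$. Consequently

$$\sum_j\nu_j\Big(1-\frac{h_j}{h_0}\Big)\le\sum_j\nu_j\frac{c_j^2}{c_j^2+\lambda_0}=1 .$$

Continuity follows from dominated convergence where $h_j$ is finite, and from Fatou's lemma where it is infinite. ∎

## Appendix C. Proof of Theorem 3

**Part 1.** Equation (2) gives $\omega^2\le\lambda_c(\omega)\le\omega^2/(1-\nu)$. Hence $\sqrt{1-\nu}\le|c_j|h_j\le1$ when $c_j\neq0$. If $|e_{j,t}|\le Aq^t$, then

$$|e_{j,t+1}|\le\max\big(Aq^t-\eta_t\sqrt{1-\nu},\ \eta_t\big)=Aq^{t+1}.$$

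**Part 2.** For almost every $a$, the recursion for the first $J-1$ classes with $c_J=0$ is regular, by the argument in Appendix B.2. Along it, $h_0$ is finite and continuous by Lemma 5. Induction on $t$ shows that, as $p_J\to0$, these classes converge to that trajectory and $\eta_tp_Jh_J\le\eta_tp_Jh_0\to0$.

**Part 3.** We combine the budget with the classical polynomial method (Nemirovsky and Yudin, 1983). We prove the stated conclusion, with the same constants, at every time $n\le T$ by induction. It is trivial for $n=0$.

At earlier times, the induction hypothesis gives $\nu(c_t)\ge\nu/(16T^2)>1$. We may therefore define $\gamma_t=\eta_th_0(c_t)$ and $\delta_{j,t}=1-h_j(c_t)/h_0(c_t)\ge0$. Then

$$e_{j,n}=a_j\prod_{t<n}\big(1-\gamma_tp_j(1-\delta_{j,t})\big).$$

Let $\Pi(p)=\prod_{t<n}(1-\gamma_tp)$ and $B=\max_{[0,1]}|\Pi|\ge1$. Markov's polynomial inequality gives $|\Pi'|\le2T^2B$ on $[0,1]$. So there is an interval $I\subset[0,1]$ of length $1/(4T^2)$ on which $|\Pi|\ge B/2$. Every point of $I$ is at distance at least $1/(4T^2)$ from every root of $\Pi$ in $[0,1]$.

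Since $J\geq4T^2$, the classes with $p_j\in I$ have weight at least $\nu/(8T^2)$. By (4), the classes with $\sum_t\delta_{j,t}>1/(8T^2)$ have weight at most $8T^3\le\nu/(16T^2)$. After discarding them, weight at least $\nu/(16T^2)$ remains in $I$.

Take a remaining class. If $\gamma_tp_j\le1$, its $t$-th factor is at least $1-\gamma_tp_j\geq0$. Otherwise $1/\gamma_t$ is a root in $[0,1]$, and

$$|1-\gamma_tp_j(1-\delta_{j,t})|\ge(\gamma_tp_j-1)\Big(1-\frac{p_j\delta_{j,t}}{p_j-1/\gamma_t}\Big)\ge|1-\gamma_tp_j|\,(1-4T^2\delta_{j,t}).$$

Multiplying the factors gives

$$|e_{j,n}|\ge|a_j|\,|\Pi(p_j)|\Big(1-4T^2\sum_t\delta_{j,t}\Big)\ge\frac{|a_j|}4 .\qquad∎$$

## Appendix D. Proof of Theorem 4

In this appendix, $\langle e,e'\rangle=\sum_j\nu_jp_je_je_j'$, and $\|\cdot\|$ is the associated norm. Write $pe=(p_je_j)_j$ and define

$$M(e)=\mathcal N(pe),\qquad \beta_j(e)=p_jh_j(pe),\qquad \psi_j(e)=\beta_j(e)\,e_j .$$

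By (7), $\psi$ is the gradient of the norm $M$ in this inner product. Recursion (3) reads $e_{t+1}=e_t-\eta\psi(e_t)$. Moreover $|\psi_j|\le1$, since $\lambda_c(\omega)\geq\omega^2$.

**A decreasing energy.** In the spirit of Goles and Olivos (1980), we use an energy adapted to period two:

$$H(e)=\|e\|^2-\eta M(e).$$

Euler's identity $\langle\psi(e),e\rangle=M(e)$ gives

$$H(e_t)-H(e_{t+1})=\eta\big(M(e_{t+1})+\langle\psi(e_t),e_{t+1}\rangle\big)\ge0.\tag{8}$$

The inequality holds because $\psi(e_t)$ has dual norm one. Since $H$ is coercive, $\rho_t=\|e_t\|$ is bounded and $H(e_t)$ decreases to a finite limit $H_\infty$.

Also $\inf_t\rho_t>0$. Otherwise $H_\infty=0$, whereas any sufficiently small nonzero iterate has $H<0$.

**Convergence of the direction.** Put $z_t=(-1)^te_t/\rho_t$, so that

$$\rho_tz_t+\rho_{t+1}z_{t+1}=\eta\,\psi(z_t).\tag{9}$$

By (8), $M(z_{t+1})-\langle\psi(z_t),z_{t+1}\rangle\to0$. Let $(z,z',\xi)$ be a limit point of $(z_t,z_{t+1},\psi(z_t))$. Then $\xi$ is a subgradient of $M$ at both $z$ and $z'$, so $z=z'$ by part 2 of Lemma 5. Thus $z_{t+1}-z_t\to0$.

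By (9), $\xi$ is parallel to $z$, and so $\xi=M(z)z$. Therefore

$$\beta_j(z)=M(z)\quad\text{whenever }z_j\ne0.\tag{10}$$

For a unit vector $y$ with $|y|\ne|z|$, part 1 of Lemma 5 gives

$$M(y)-M(z)<\frac12\sum_j\nu_jp_j\beta_j(z)\,(y_j^2-z_j^2).\tag{11}$$

If the support of $y$ lies in that of $z$, the right side is zero by (10). Hence a limit point is determined, up to signs, by its support. There are thus finitely many limit points. Since $z_{t+1}-z_t\to0$, the sequence converges to one of them, $z$.

Equation (9) now gives $\rho_t+\rho_{t+1}\to S:=\eta M(z)$. Since $H(e_t)=\rho_t(\rho_t-\eta M(z_t))$, we also have $\rho_t\rho_{t+1}\to-H_\infty>0$. Consecutive radii therefore approach the two roots of a fixed quadratic, alternately. So $e_t$ converges to a two-cycle with the same support as $z$. On this cycle each nonzero residual changes sign in a step of size at most $\eta$, so its absolute value is at most $\eta$.

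**Selection of the cycle.** Suppose $z_j=0$. Regularity gives $z_{j,t}\ne0$, and (9) gives

$$\frac{z_{j,t+1}}{z_{j,t}}=1+\frac{\eta\beta_j(z_t)-\rho_t-\rho_{t+1}}{\rho_{t+1}}.$$

If $\beta_j(z)>M(z)$, this ratio eventually exceeds one, contradicting $z_{j,t}\to0$. Thus $\beta_j(z)\le M(z)$ off the support.

The right side of (11) is now nonpositive for every unit vector $y$. So $|z|$ is the unique nonnegative maximizer of $M$ on the unit sphere. In particular, it depends on neither $\eta$ nor $a$.

**The critical frequency.** Define

$$p_\star=\frac{M(z)}{h_0(pz)}.$$

On the support, $p_j=M(z)/h_j(pz)>p_\star$. Off the support, $p_jh_0(pz)=\beta_j(z)\le M(z)$, so $p_j\le p_\star$. This proves part 1.

If the support has weight at most one, then $h_0(pz)=\infty$ and $p_\star=0$. The support then contains every class, so $\nu\le1$. Conversely, $\nu\leq1$ forces this case. For $\nu>1$, the support therefore has weight above one and $p_\star>0$, which gives the right inequality in (5). The left inequality is (4), because $h_j/h_0=p_\star/p_j$ on the support. This proves part 2.

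**Rates below the critical frequency.** Let $x=p_j/p_\star\le1$. By the continuity in Lemma 5, $\eta\beta_j(z_t)\to Sx$. Hence

$$\frac{e_{j,t+2}}{e_{j,t}}=\Big(1-\frac{\eta\beta_j(z_t)}{\rho_t}\Big)\Big(1-\frac{\eta\beta_j(z_{t+1})}{\rho_{t+1}}\Big)\longrightarrow1-\Gamma x(1-x),$$

where

$$\Gamma=\lim_{t\to\infty}\frac{(\rho_t+\rho_{t+1})^2}{\rho_t\rho_{t+1}}=\frac{S^2}{-H_\infty}\ge4 .$$

Since $e_{j,t}\to0$ through nonzero values, the limiting ratio is at least $-1$. Thus $\Gamma x(1-x)\le2$. For $x\in[1/3,2/3]$, this gives $\Gamma\le9$. ∎
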